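\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Renormalising the stochastic $H^\infty$-norm\\ of a heat equation with boundary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heat equation on a square, with a white noise Robin coefficient on one
edge, is a test problem for computing the stochastic $H^\infty$-norm. We ask
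whether the norms of its five-point It\^o discretizations on $k\times k$ grids
converge. For a fixed positive noise intensity, the gain is infinite on every
sufficiently fine grid. For intensities $\sigma_k$ depending on the grid, the
norms have a finite limit if and only if $\sigma_k^{-2}-\frac2\pi\log k$ tends
to $+\infty$ or to a number above a critical value. In the first case the limit
is the noise-free norm. In the second it is strictly larger and is
characterised by a renormalised bounded real lemma.
\end{abstract}

\section{Introduction}

The stochastic $H^\infty$-norm of Hinrichsen and Pritchard \cite{HP} is the
largest mean-square gain that a non-anticipating input can achieve in a linear
system with multiplicative noise. Damm, Benner and Hauth \cite{DBH} compute it
from a parametrised Riccati equation. Their largest test systems come from the
heat equation on the unit square, with controlled temperatures on three edges,
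the mean temperature as output, and the condition
\begin{equation}\label{eq:robin}
 n\cdot\nabla T=(\beta+\sigma\dot w)\,T
\end{equation}
on the fourth edge, where $\beta=\frac12$ and $\sigma=1$. The example is derived
from \cite{BD} and also serves as a test for model reduction in \cite{BDR}. In
\cite{DBH} the norm of the discretized system is regarded as an approximation
to the gain of the partial differential equation. Whether these norms converge
does not seem to have been asked.

In this note we settle the question for the five-point scheme with a one-sided
difference in \eqref{eq:robin}. On a $k\times k$ grid the norm $\|\LL_k\|$ is
finite exactly if
\[
 \delta_k=\sigma^{-2}-r_k>0,\qquad\text{where}\quad
 r_k=\tfrac2\pi\log k+r_*+o(1).
\]
Thus no fixed $\sigma>0$ survives refinement. If $\sigma$ is tuned so that
$\delta_k\to\delta\in(0,\infty)$, then $\|\LL_k\|$ tends to a limit
$\Gamma(\delta)$, which we describe by a linear operator inequality that does
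not involve the grid. Although the noise intensity tends to zero, $\Gamma$ takes
every value above the noise-free norm, and takes it exactly once.

The logarithm and the form of the tuning are known from another field. Bertini
and Cancrini \cite{BC} renormalised the second moments of the planar stochastic
heat equation in this way, using the subtraction that defines point interactions
\cite{AGHH}. The disordered pinning model with tail exponent $\frac12$, a close
relative of \eqref{eq:robin}, behaves alike \cite{CSZ17,CSZ19}, and limit laws
in the critical window were constructed in \cite{CSZ23,WY}. We take the
mechanism from these works. They concern equations without input, whereas the
$H^\infty$-norm is a supremum over inputs that react to the noise. This changes
the order of magnitude: as $\delta\to0$, deterministic inputs achieve a gain
$O(\delta^{-1/2})$, while $\Gamma(\delta)$ grows like $\delta^{-1}$. Bounded
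real lemmas for infinite-dimensional systems with bounded noise coefficients,
e.g.\ \cite{SZMT}, do not cover \eqref{eq:robin}. The boundary renormalisation
of \cite{GH} deals with a different effect, caused by noise in the interior.

Section 2 gives a form of the bounded real lemma from which the divergent term
has been removed, and a general convergence theorem for stochastic
$H^\infty$-norms. Section 3 contains the results on the heat equation. In
appendix \ref{app:other} we show that the instability at fixed $\sigma$ affects
all symmetric schemes that are consistent at the boundary. The remaining proofs
are collected in appendix \ref{app:proofs}.

\section{The stochastic $H^\infty$-norm and the noise channel}

Let $w$ be a real Wiener process with its natural filtration, and let $L^2_w$ be
the space of non-anticipating processes with
$\|u\|^2=\mathcal{E}\int_0^\infty|u|^2dt<\infty$. Here $|\cdot|$ is the
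Euclidean norm or the operator norm induced by it. We study It\^o systems with
real coefficients and a factorised noise term,
\begin{equation}\label{eq:sys}
 dx=(Ax+Bu)\,dt+Nx\,dw,\qquad y=Cx,\qquad N=\sigma EF,
\end{equation}
where $A\in\R^{n\times n}$ is Hurwitz, $B\in\R^{n\times m}$,
$E,F^T\in\R^{n\times k}$ and $\sigma>0$. The stochastic $H^\infty$-norm
$\|\LL\|\in[0,\infty]$ is the supremum of $\|y\|$ for $x(0)=0$ and $\|u\|=1$.

Put $\mathcal{L}_A(X)=A^TX+XA$ and $\Pi_N(X)=N^TXN$. The pair $(A,N)$ is
(asymptotically) mean-square stable if and only if $A$ is Hurwitz and the
spectral radius $\rho(\mathcal{L}_A^{-1}\Pi_N)$ is less than one
\cite[Theorem 3.6.1]{Damm}. We need the following part of the stochastic bounded
real lemma.

\begin{theorem}[\cite{HP}, see {\cite[Theorem 2.2]{DBH}}]\label{thm:brl}
If $(A,N)$ is mean-square stable and $\gamma>\|\LL\|$, then
\begin{equation}\label{eq:ric}
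 A^TY+YA+N^TYN+C^TC+\gamma^{-2}YBB^TY=0
\end{equation}
has a solution $Y_\gamma\ge0$ for which $(A+\gamma^{-2}BB^TY_\gamma,N)$ is
mean-square stable.
\end{theorem}

In the notation of \cite{DBH}, $Y_\gamma=-X_+(\gamma)$.

\subsection{A subtracted bounded real lemma}

We describe \eqref{eq:sys} by the four transfer functions
\[
 \begin{bmatrix}g(s)&b(s)\\c(s)&G(s)\end{bmatrix}
 =\begin{bmatrix}F\\C\end{bmatrix}(sI-A)^{-1}\begin{bmatrix}E&B\end{bmatrix}.
\]
Deterministic signals are identified with their Laplace transforms. We write
$\langle f_1,f_2\rangle=\frac1{2\pi}\int_\R f_1(i\omega)^*f_2(i\omega)\,d\omega$
whenever the integral converges absolutely, and $\|\cdot\|_2$,
$\|\cdot\|_\infty$ for the corresponding norms on the imaginary axis. For
symmetric $Q\in\R^{k\times k}$ let
\[
 \cG(Q)=\frac1{2\pi}\int_\R g^*Qg\,d\omega=-E^T\mathcal{L}_A^{-1}(F^TQF)E,
 \qquad H=\frac1{2\pi}\int_\R c^*c\,d\omega,
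 \qquad \chi=\big\|\,|b|\,|g|\,\big\|_2 .
\]
The map $\cG$ is the adjoint of the familiar loop gain operator, cf.\ \cite{FB}.
Interchanging two factors shows that
$\rho(\mathcal{L}_A^{-1}\Pi_N)=\sigma^2\rho(\cG)$. For a mean-square stable
system we can therefore define
\[
 \cK=(\sigma^{-2}\,\mathrm{id}-\cG)^{-1}=\sum_{\nu\ge1}\sigma^{2\nu}\cG^{\nu-1},
\]
and $\cK$ preserves nonnegative definiteness. With a symmetric matrix $M$ we
associate the quadratic form
\begin{equation}\label{eq:Phi}
 \Phi(M)[v,u]=\|cv+Gu\|_2^2+2\langle gv,\cK(M)\,bu\rangle
 +\langle bu,\cK(M)\,bu\rangle
\end{equation}
in $v\in\R^k$ and deterministic $u\in L^2(\R_+,\R^m)$, and the inequality
\begin{equation}\label{eq:lmi}
 \Phi(M)[v,u]\le v^TMv+\gamma^2\|u\|_2^2\qquad\text{for all }v,u .
\end{equation}

\begin{lemma}\label{lem:brl}
Let $(A,N)$ be mean-square stable and $\gamma>0$.
\begin{itemize}
\item[(i)] If \eqref{eq:lmi} has a symmetric solution $M$, then
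$\|\LL\|\le\gamma$.
\item[(ii)] If $\eta=\gamma^2-\|\LL\|^2>0$, then \eqref{eq:lmi} has a symmetric
solution with
\[
 |M|\le\|c\|_2^2+\frac1\eta\Big(\|G\|_\infty\|c\|_2
 +\frac{\gamma^2}{\eta}\,\chi\,\|\cK\|\,\|c\|_2^2\Big)^2 .
\]
\end{itemize}
\end{lemma}

The term $\langle gv,\cK(M)gv\rangle$, which would complete the square, is
absent from \eqref{eq:Phi}, and the bound in (ii) contains neither $\|g\|_2$
nor $n$. Both therefore remain meaningful when $g$ tends to a function that is
not square integrable.

\subsection{Convergence of norms}

We embed $\R^k$ in $\ell^2$ by appending zeros. If $M$ is a bounded symmetric
operator on $\ell^2$, then $\cK$ is applied to its leading $k\times k$ block. In
this way \eqref{eq:Phi} becomes a bounded form on
$\ell^2\oplus L^2(\R_+,\R^m)$, and the solvability of \eqref{eq:lmi} is
unchanged.

\begin{theorem}\label{thm:conv}
Consider a sequence of mean-square stable systems \eqref{eq:sys} with $m$
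inputs, operators $\LL_k$ and forms $\Phi_k$. Assume that $\|G\|_\infty$,
$\|c\|_2$ and $\chi\|\cK\|$ are bounded along the sequence, and that there are
bounded forms $\Phi^\infty(M)$ and numbers $\varepsilon_k\to0$ with
\begin{equation}\label{eq:formconv}
 \|\Phi_k(M)-\Phi^\infty(M)\|\le\varepsilon_k(1+|M|)
\end{equation}
for all bounded symmetric $M$. Then $\|\LL_k\|$ has a finite limit. It is the
infimum of all $\gamma>0$ for which \eqref{eq:lmi}, with $\Phi^\infty$ in place
of $\Phi$, has a bounded symmetric solution.
\end{theorem}

\section{The heat transfer problem}

\subsection{The discretization}\label{sec:disc}

We fix $|\beta|\le\frac12$, which covers both orientations of the normal in
\cite{DBH}. Let $k\ge2$ and $h=1/(k+1)$. We apply the five-point Laplacian to
the values $T_{ij}$, $1\le i,j\le k$, and eliminate the values on the Robin edge
through $(T_{0j}-T_{1j})/h=(\beta+\sigma\dot w)T_{1j}$. Define
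\begin{gather*}
 \varphi_0=h^{-1/2}e_1,\quad \varphi_1=h^{-3/2}e_k,\quad
 \varphi_2=h^{1/2}[1,\dots,1]^T,\quad \varphi_3=h^{-3/2}e_1,\\
 \Lambda=h^{-2}\operatorname{tridiag}(-1,2,-1),\qquad
 \Lambda_\beta=\Lambda-(h^{-1}+\beta)\varphi_0\varphi_0^T .
\end{gather*}
For the state $x=(hT_{ij})$ and the output $y=k^{-2}\sum T_{ij}$ we obtain
\eqref{eq:sys} with
\begin{equation}\label{eq:heat}
\begin{aligned}
 A&=-\Lambda_\beta\otimes I-I\otimes\Lambda,&
 N&=\sigma\,\varphi_0\varphi_0^T\otimes I,\\
 B&=[\varphi_1\otimes\varphi_2,\ \varphi_2\otimes\varphi_3,\
     \varphi_2\otimes\varphi_1],\qquad&
 C&=(kh)^{-2}(\varphi_2\otimes\varphi_2)^T .
\end{aligned}
\end{equation}
The input-output operator is called $\LL_k$. Most other symbols do not show
their dependence on $k$.

The orthogonal matrix $S=\sqrt{2h}\,(\sin ij\pi h)_{i,j}$ diagonalises
$\Lambda$, and we take $E=F^T=\varphi_0\otimes S$. The eigenvalues of $\Lambda$
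and the entries of $S^T\varphi_3$ and $S^T\varphi_2$ are
\[
 \mu_j=\frac4{h^2}\sin^2\frac{j\pi h}2,\qquad
 a_j=\frac{\sqrt2}h\sin j\pi h,\qquad
 o_j=\big(1-(-1)^j\big)\frac{a_j}{\mu_j}.
\]
Let $p_{\alpha\alpha'}(z)=\varphi_\alpha^T(zI+\Lambda_\beta)^{-1}\varphi_{\alpha'}$.
Then $g$ is diagonal. Its entries, the rows of $b$, the entries of $c$, and $G$
are given by
\begin{equation}\label{eq:modes}
\begin{aligned}
 g_j&=p_{00},& b_j&=[\,o_jp_{01},\ a_jp_{02},\ (-1)^{j+1}a_jp_{02}\,],\\
 c_j&=(kh)^{-2}o_jp_{02},\qquad&
 G&=(kh)^{-2}\textstyle\sum_j o_j[\,o_jp_{12},\ a_jp_{22},\ a_jp_{22}\,],
\end{aligned}
\end{equation}
where each $p_{\alpha\alpha'}$ is evaluated at $z=s+\mu_j$.

Separation of variables in the noise-free partial differential equation leads to
functions $g^\infty,b^\infty,c^\infty,G^\infty$ of the same form. They are
defined by \eqref{eq:modes} with $j\in\mathbb N$, $kh=1$, $\mu_j=\pi^2j^2$,
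$a_j=\sqrt2\pi j$ and, writing $q=\sqrt z$,
\begin{equation}\label{eq:plim}
\begin{gathered}
 p_{00}=\frac1{q\coth q-\beta},\qquad p_{01}=\frac{q\,p_{00}}{\sinh q},\qquad
 p_{02}=\frac{\tanh(q/2)}q\,p_{00},\\
 p_{12}=\frac{1-e^{-q}}q+e^{-q}(q+\beta)p_{02},\qquad
 p_{22}=\frac{1-p_{12}+\beta p_{02}}z .
\end{gathered}
\end{equation}
In particular, $\|G^\infty\|_\infty$ is the noise-free $H^\infty$-norm. The sign
$\lesssim$ denotes an inequality up to a constant that depends at most on
$\beta$.

\begin{lemma}\label{lem:est}
The matrix $A$ in \eqref{eq:heat} is negative definite. For $\Re s\ge-1$,
\[
 |g(s)|+|G(s)|\lesssim(1+|s|)^{-1/2},\qquad
 |b(s)|\lesssim(1+|s|)^{-1/4},\qquad |c(s)|\lesssim(1+|s|)^{-1}.
\]
As $k\to\infty$, the four functions tend to
$g^\infty,G^\infty,b^\infty,c^\infty$ in norm, uniformly on $i\mathbb{R}$.
\end{lemma}

Hence $\chi$ stays bounded. On the other hand
$|g_1^\infty(i\omega)|^2\sim1/|\omega|$, so that $g^\infty$ just fails to be
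square integrable.

\subsection{Fixed noise intensity}

Let $r_k=\|g_1\|_2^2$.

\begin{theorem}\label{thm:fixed}
For the scheme \eqref{eq:heat} we have
$\rho(\mathcal{L}_A^{-1}\Pi_N)=\sigma^2r_k$, and there is a constant
$r_*=r_*(\beta)$ with
\[
 r_k=\tfrac2\pi\log k+r_*+o(1).
\]
If $\sigma^2r_k\ge1$, then every nonzero deterministic input with nonnegative
entries produces an output with $\|y\|=\infty$. In particular, for each fixed
$\sigma>0$ we have $\|\LL_k\|=\infty$ for all large $k$.
\end{theorem}

For small $\sigma$ the breakdown occurs only when $k$ is of the order
$e^{\pi/(2\sigma^2)}$, so it is easily missed in a refinement study.

\begin{remark}
The matrices behind the heat equation table of \cite{DBH} are not printed there,
and they must differ from \eqref{eq:heat}. Indeed, with $\mathbf 1=[1,1,1]^T$ we
have
$B\mathbf 1=-A(\varphi_2\otimes\varphi_2)+\beta\,\varphi_0\otimes\varphi_2$, and
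$-A^{-1}$ has nonnegative entries. For $\beta=\frac12$ this gives
$G(0)\mathbf 1\ge1$ and $\|\LL_k\|\ge1/\sqrt3$, while the table lists values
below $0.48$. We make no claim about those numbers. Proposition
\ref{prop:other} shows that a different symmetric and consistent treatment of
the edge cannot avoid the instability.
\end{remark}

\subsection{The renormalised norm}

From now on $\sigma=\sigma_k$ may depend on $k$, and we put
\[
 \delta_k=\sigma_k^{-2}-r_k
 =\sigma_k^{-2}\big(1-\rho(\mathcal{L}_A^{-1}\Pi_N)\big).
\]
Since $g$ is diagonal, $\cK$ acts entrywise. For $\delta_k>0$,
\begin{equation}\label{eq:K}
 \cK(M)_{jl}=\frac{M_{jl}}{\delta_k+d_{jl}},\qquad
 d_{jl}=\frac1{2\pi}\int_\R\big(|g_1|^2-\overline{g_j}\,g_l\big)\,d\omega .
\end{equation}
The divergence cancels in $d_{jl}$. With $g^\infty$ in place of $g$ the integral
still converges absolutely, and we call its value $d^\infty_{jl}$.

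\begin{defi}
For $\delta>0$ let $\Phi^\infty_\delta(M)$ be the form \eqref{eq:Phi} built from
$g^\infty,b^\infty,c^\infty,G^\infty$ and
$\cK^\infty_\delta(M)_{jl}=M_{jl}/(\delta+d^\infty_{jl})$. The
\emph{renormalised norm} $\Gamma(\delta)$ is the infimum of all $\gamma>0$ for
which some bounded symmetric operator $M$ on $\ell^2$ satisfies
\[
 \Phi^\infty_\delta(M)[v,u]\le v^TMv+\gamma^2\|u\|_2^2
 \qquad\text{for all }v\in\ell^2,\ u\in L^2(\R_+,\R^3).
\]
We also set
$\kappa=2\,\|c_1^\infty\|_2\,\sup_{\|u\|_2=1}\langle g_1^\infty,b_1^\infty u\rangle$.
\end{defi}

The proof of the next theorem shows that these forms are bounded and that
$0<\kappa<\infty$.

\begin{theorem}\label{thm:main}
Consider the scheme \eqref{eq:heat} with $|\beta|\le\frac12$ and intensities
$\sigma_k$ for which $\delta_k>0$.
\begin{itemize}
\item[(i)] If $\delta_k\to\delta\in(0,\infty)$, then
$\|\LL_k\|\to\Gamma(\delta)$.
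\item[(ii)] If $\delta_k\to0$, then $\delta_k\|\LL_k\|\to\kappa$.
\item[(iii)] There are $k_0$ and $C_1,C_2>0$, depending only on $\beta$, such
that
\[
 \frac{C_1}{\delta_k}\le\|\LL_k\|-\|G\|_\infty\le\frac{C_2}{\delta_k}
 \qquad\text{for all }k\ge k_0 .
\]
In particular, $\|\LL_k\|\to\|G^\infty\|_\infty$ if $\delta_k\to\infty$.
\item[(iv)] The function $\Gamma$ is a strictly decreasing, logarithmically
convex bijection from $(0,\infty)$ onto $(\|G^\infty\|_\infty,\infty)$, and
$\delta\,\Gamma(\delta)\to\kappa$ as $\delta\to0$.
\end{itemize}
\end{theorem}

Together with Theorem \ref{thm:fixed}, this decides convergence for every choice
of intensities.

\begin{cor}\label{cor:iff}
For the scheme \eqref{eq:heat} and arbitrary $\sigma_k>0$, the sequence
$\|\LL_k\|$ has a finite limit if and only if
$\sigma_k^{-2}-\frac2\pi\log k$ converges to some $\theta\in(r_*,\infty]$. The
limit is $\Gamma(\theta-r_*)$ if $\theta$ is finite, and $\|G^\infty\|_\infty$
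otherwise.
\end{cor}

\subsection{The limit of the operators}

One might expect $\Gamma(\delta)$ to be the norm of a limit of the operators
$\LL_k$ on $L^2_w$. This is not the case.

\begin{prop}\label{prop:weak}
Consider the scheme \eqref{eq:heat} with $\delta_k>0$.
\begin{itemize}
\item[(i)] For deterministic $u$ we have
$\|\LL_ku\|^2\lesssim(1+\delta_k^{-1})\|u\|^2$.
\item[(ii)] If $\delta_k\to\delta\in(0,\infty)$, then $\LL_k$ converges in the
weak operator topology to the noise-free operator $u\mapsto G^\infty u$. If $u$
is deterministic, nonzero and nonnegative, then no subsequence of $\LL_ku$
converges in $L^2_w$.
\end{itemize}
\end{prop}

By (i), the pole in Theorem \ref{thm:main}(iv) is due to inputs that depend on
the noise. The proof of (ii) shows that the excess output energy moves into
Wiener chaoses of ever higher order. The same escape is known for partition
functions in the critical window \cite{CSZ19,CSZ23}.

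\section{Conclusions}

With a white noise Robin coefficient of fixed intensity, the five-point
discretization of the heat transfer problem has infinite gain on all fine
grids. A finite limit that retains an effect of the noise is obtained exactly
when $(1-\rho)/\sigma^2$ tends to a finite positive number. Here
$\rho=\rho(\mathcal{L}_A^{-1}\Pi_N)$ is a quantity that the stability test of
\cite{DBH} computes anyway. Keeping this ratio fixed gives a family of test
problems of growing dimension whose norms converge.

Lemma \ref{lem:brl} and Theorem \ref{thm:conv} hold for general systems
\eqref{eq:sys}, but our verification of their hypotheses uses separation of
variables. We leave open the corresponding limit on unstructured meshes, and
whether the outputs converge in law.

\appendix
\section{Appendix}

\subsection{Other discretizations}\label{app:other}

After symmetrisation with the mass matrix, Galerkin schemes for
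\eqref{eq:robin} have $A=A^T$ and $N=\sigma EE^T$, as \eqref{eq:heat} does. The
only consistency we require is that the boundary response to one tangential mode
converges.

\begin{prop}\label{prop:other}
Let $A_k=A_k^T<0$ and $N_k=\sigma E_kE_k^T$ with fixed $\sigma>0$. Suppose that
there are unit vectors $v_k$ with
$v_k^TE_k^T(i\omega I-A_k)^{-1}E_kv_k\to g_1^\infty(i\omega)$ for all
$\omega\in\R$. Then $\rho(\mathcal{L}_{A_k}^{-1}\Pi_{N_k})\to\infty$.
\end{prop}

\begin{proof}
The impulse response $E_k^Te^{A_kt}E_k$ is symmetric. Hence $\cG$ is
self-adjoint for the trace scalar product, and
$\rho(\cG)\ge\tr\big(v_kv_k^T\cG(v_kv_k^T)\big)=\|v_k^Tgv_k\|_2^2$. By Fatou's
lemma the right side tends to $\|g_1^\infty\|_2^2=\infty$.
\end{proof}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:brl}]
For the deterministic system $\dot x=Ax+Bu$, $x(0)=x_0$, put
\[
 J_{Q,\gamma}(x_0,u)=\int_0^\infty\big(|Cx|^2+x^TF^TQFx-\gamma^2|u|^2\big)\,dt .
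\]
Let $Q=\cK(M)$, that is, $M=\sigma^{-2}Q-\cG(Q)$. If $x_0=Ev$, then $Fx=gv+bu$
and $Cx=cv+Gu$. Parseval's identity gives
\begin{equation}\label{eq:key}
 J_{Q,\gamma}(Ev,u)-\sigma^{-2}v^TQv
 =\Phi(M)[v,u]-v^TMv-\gamma^2\|u\|_2^2 .
\end{equation}

(i) Taking $u=0$ in \eqref{eq:lmi} shows $M\ge0$, hence $Q\ge0$. Taking $v=0$
shows that the deterministic system with output $(Cx,Q^{1/2}Fx)$ has norm at
most $\gamma$. Let $\gamma'>\gamma$. The deterministic bounded real lemma yields
$Y\ge0$ with
\[
 A^TY+YA+F^TQF+C^TC+\gamma'^{-2}YBB^TY=0,\qquad
 x_0^TYx_0=\max_uJ_{Q,\gamma'}(x_0,u).
\]
By \eqref{eq:key} we have $\sigma^2E^TYE\le Q$, and so $N^TYN\le F^TQF$. Thus
the left side of \eqref{eq:ric}, with $\gamma'$ for $\gamma$, is nonpositive
definite. It\^o's formula for $x^TYx$ now gives
$\mathcal E\int_0^\tau(|y|^2-\gamma'^2|u|^2)\,dt\le0$ for $x(0)=0$, all
$u\in L^2_w$ and all $\tau$. Hence $\|\LL\|\le\gamma'$.

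(ii) Completion of squares in \eqref{eq:ric} shows that
$x_0^TY_\gamma x_0=\max_{u\in L^2_w}(\|y\|^2-\gamma^2\|u\|^2)$, where
$x(0)=x_0$. In particular, $Y_\gamma$ decreases in $\gamma$. Let $y_0$ be the
output for $u=0$. Then $\|y_0\|^2=x_0^TWx_0$ with
$(\mathcal L_A+\Pi_N)(W)=-C^TC$, and
\[
 x_0^TY_\gamma x_0\le\sup_{t\ge0}\big((\|y_0\|+\|\LL\|t)^2-\gamma^2t^2\big)
 =\frac{\gamma^2}{\eta}\,x_0^TWx_0 .
\]
The equation for $W$ implies $E^TWE=H+\cG(\sigma^2E^TWE)$, so
$\sigma^2E^TWE=\cK(H)$. For $Q=Q_\gamma=\sigma^2E^TY_\gamma E$ we conclude
\begin{equation}\label{eq:Qbound}
 |Q|\le\gamma^2\eta^{-1}\|\cK\|\,\|c\|_2^2 .
\end{equation}

Now $N^TY_\gamma N=F^TQF$, and $A+\gamma^{-2}BB^TY_\gamma$ is Hurwitz. So we may
also read \eqref{eq:ric} as a deterministic Riccati equation, and obtain
$x_0^TY_\gamma x_0=\max_uJ_{Q,\gamma}(x_0,u)$. With $M=\cK^{-1}(Q)$, identity
\eqref{eq:key} turns this into
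\begin{equation}\label{eq:Mmax}
 v^TMv=\max_u\big(\Phi(M)[v,u]-\gamma^2\|u\|_2^2\big).
\end{equation}
Thus $M\ge0$ solves \eqref{eq:lmi}. For $\|\LL\|<\gamma'<\gamma$ we have
$Q\le Q_{\gamma'}$, and \eqref{eq:Mmax} for $\gamma'$ and $v=0$ gives
$\Phi(M)[0,u]\le\gamma'^2\|u\|_2^2$. Letting $\gamma'\to\|\LL\|$ we find
\[
 \Phi(M)[v,u]-\gamma^2\|u\|_2^2\le\|c\|_2^2|v|^2
 +2\big(\|G\|_\infty\|c\|_2+\chi|Q|\big)|v|\,\|u\|_2-\eta\|u\|_2^2 .
\]
Maximise over $u$ and insert \eqref{eq:Qbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $c_0$ bound $\|c\|_2^2$ and put $M_1=(c_0+2)I$. The forms $\Phi_k(M_1)$ and
$\Phi^\infty(M_1)$ are uniformly bounded, and their values at $(v,0)$ are at
most $c_0|v|^2$. Hence there is $\gamma_1$ such that each of them satisfies
\[
 \Phi(M_1)[v,u]\le v^TM_1v+\gamma_1^2\|u\|_2^2-\big(|v|^2+\|u\|_2^2\big).
\]
Inequality \eqref{eq:lmi} is affine in $(M,\gamma^2)$, also for $\Phi^\infty$.
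Suppose that $(M,\gamma^2)$ solves it for one of $\Phi_k$ and $\Phi^\infty$, and
that $t=\varepsilon_k(1+|M|)\le1$. By \eqref{eq:formconv}, the pair
$(1-t)(M,\gamma^2)+t(M_1,\gamma_1^2)$ then solves it for the other.

Let $\Gamma\le\gamma_1$ be the infimum in the theorem. For $\gamma>\Gamma$ we
transfer a fixed solution from $\Phi^\infty$ to $\Phi_k$. Then $t\to0$, and
Lemma \ref{lem:brl}(i) gives $\limsup\|\LL_k\|\le\gamma$. For
$\gamma>\liminf\|\LL_k\|$, Lemma \ref{lem:brl}(ii) provides uniformly bounded
solutions along a subsequence. Transferring them to $\Phi^\infty$ gives
$\Gamma\le\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
With $x_{k+1}=0$, the Cauchy--Schwarz inequality gives
\[
 x^T\Lambda_0x=h^{-2}\sum_{i=1}^k(x_{i+1}-x_i)^2\ge h^{-1}x_1^2
 =(\varphi_0^Tx)^2 .
\]
Hence $\Lambda_\beta\ge\frac12\Lambda_0>0$ and
$\Lambda_\beta\ge\frac12\varphi_0\varphi_0^T$. It follows that $A<0$, and that
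$|p_{00}(z)|\le p_{00}(0)\le2$ for $\Re z\ge0$.

Let $\Re z\ge0$ and $|z|\ge1$. Define $\zeta$ and $q$ by
\[
 \zeta+\zeta^{-1}=2+h^2z,\qquad|\zeta|<1,\qquad q=(1-\zeta)/h .
\]
Then $q^2=z\zeta$ and $\Re q>0$. So $|q|\le|z|^{1/2}$, and for fixed $z$ we have
$q\to\sqrt z$ and $\zeta^k\to e^{-\sqrt z}$ as $k\to\infty$. If
$|\zeta|=e^{-\tau}$, then $4\cosh\tau=|h^2z|+|h^2z+4|\ge h^2|z|+4$. Therefore
\begin{equation}\label{eq:zeta}
 |\zeta|^{-k}\ge\cosh k\tau\ge k^2(\cosh\tau-1)\ge|z|/16 .
\end{equation}

Write $R=(zI+\Lambda_\beta)^{-1}$. The three-term recurrence shows that
$R\varphi_0$ is a multiple of $(\zeta^i-\zeta^{2k+2-i})_i$, and the first row
determines the factor. Direct substitution also gives
\[
 R\varphi_1=h^{1/2}(\zeta^{k+1-i})_i+\zeta^k(q+\beta)R\varphi_0,\qquad
 zR\varphi_2=\varphi_2-R\varphi_1+\beta R\varphi_0 .
\]
In this way we find
\begin{equation}\label{eq:pk}
\begin{gathered}
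 \frac1{p_{00}}=\frac zq\cdot\frac{1+\zeta^{2k+1}}{1-\zeta^{2k}}-\beta,\qquad
 p_{01}=\zeta^k\big(1+(q+\beta)p_{00}\big),\qquad
 zp_{02}=1-p_{01}+\beta p_{00},\\
 p_{12}=(1-\zeta^k)\frac qz+\zeta^k(q+\beta)p_{02},\qquad
 zp_{22}=kh-p_{12}+\beta p_{02}.
\end{gathered}
\end{equation}
These functions converge pointwise to \eqref{eq:plim}. Using \eqref{eq:zeta} for
$|z|\ge64$, and $|p_{00}|\le2$ otherwise, we get
\begin{equation}\label{eq:p00}
 |p_{00}-q/z|\lesssim|z|^{-1}.
\end{equation}
Going through \eqref{eq:pk} in order then yields
\[
 |p_{00}|+|p_{12}|\lesssim|z|^{-1/2},\qquad
 |p_{01}|+|p_{02}|+|p_{22}|\lesssim|z|^{-1}.
\]
For later use, note that $x=R\varphi_0$ satisfies
$z|x|^2+x^*\Lambda_\beta x=\overline{p_{00}}$ and $p_{00}'=-x^Tx$. Hence
\begin{equation}\label{eq:pder}
 |p_{00}'|\le|x|^2\le|p_{00}|/|z|\lesssim|z|^{-3/2}.
\end{equation}

We have $4j^2\le\mu_j\le\pi^2j^2$, $0<a_j\lesssim j$ and $0\le o_j\lesssim1/j$.
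For $\Re s\ge-1$ put $\lambda_j=|s|+j^2$. Then $\Re(s+\mu_j)\ge3$ and
$\lambda_j\lesssim|s+\mu_j|$, so
\[
 |g_j|\lesssim\lambda_j^{-1/2},\qquad|b_j|\lesssim j\lambda_j^{-1},\qquad
 |c_j|\lesssim j^{-1}\lambda_j^{-1},
\]
and the $j$th term of $G$ is $\lesssim j^{-2}\lambda_j^{-1/2}+\lambda_j^{-1}$.
Since
$\sum_jj^2\lambda_j^{-2}\le\sum_j\lambda_j^{-1}\lesssim(1+|s|)^{-1/2}$, the
stated bounds follow. The same majorants give convergence in norm for each $s$.
On $i\R$ the functions are equicontinuous by Cauchy's estimate, and they decay
uniformly. So the convergence is uniform there.
\end{proof}

The next proofs use the expansion of the output in powers of $\sigma$. For
$u\in L^2_w$ put
\[
 x^{(0)}(t)=\int_0^te^{A(t-\tau)}Bu\,d\tau,\qquad
 x^{(\nu)}(t)=\int_0^te^{A(t-\tau)}EFx^{(\nu-1)}\,dw(\tau),\qquad
 \LL^{(\nu)}u=Cx^{(\nu)} .
\]
By Picard iteration, $y=\sum_{\nu\ge0}\sigma^\nu\LL^{(\nu)}u$ on every finite
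time interval. The projections onto the Wiener chaoses commute with conditional
expectations, so they decompose $L^2_w$ orthogonally (see \cite{Nu}), and
$\LL^{(\nu)}$ raises the order of the chaos by $\nu$. It\^o's isometry gives
\begin{equation}\label{eq:chaos}
 \|\LL^{(\nu)}u\|^2
 =\mathcal E\int_0^\infty(Fx^{(0)})^T\,\cG^{\nu-1}(H)\,Fx^{(0)}\,dt,
 \qquad\nu\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $\psi(t)=\varphi_0^Te^{-\Lambda_\beta t}\varphi_0$. Then
\begin{equation}\label{eq:gram}
 \cG(Q)_{jl}=\langle g_j,g_l\rangle Q_{jl},\qquad
 \langle g_j,g_l\rangle=\int_0^\infty\psi(t)^2e^{-(\mu_j+\mu_l)t}\,dt .
\end{equation}
These numbers are positive and largest for $j=l=1$. So $\rho(\cG)=r_k$.

Write $\zeta(\xi)$ for the root $\zeta$ belonging to $h^2z=i\xi$. By
\eqref{eq:p00}, \eqref{eq:pder} and $|q/z|^2=|\zeta|/|z|$,
\[
 \Big|\,|g_1(i\omega)|^2-\frac{|\zeta(h^2\omega)|}{\omega}\Big|
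 \lesssim\omega^{-3/2},\qquad\omega\ge1 .
\]
By dominated convergence,
$\pi r_k-\int_{h^2}^\infty|\zeta(\xi)|\,d\xi/\xi$ therefore has a finite limit.
From $|1-\zeta|^2=\xi|\zeta|$ we see that $|\zeta|=1+O(\xi^{1/2})$ and
$|\zeta|\le4/\xi$. Hence the last integral is $2\log(1/h)$ plus a convergent
term. This proves the expansion of $r_k$.

The matrix $-\Lambda_\beta$ is irreducible with nonnegative off-diagonal
entries. So all $p_{\alpha\alpha'}$ have nonnegative, nonzero impulse responses.
By \eqref{eq:modes}, $c_j=0$ for even $j$, while $c_j$ and $b_j$ have nonnegative
impulse responses for odd $j$. Let $u\ge0$ be deterministic. The outputs
$\LL^{(\nu)}u$ are mutually orthogonal, and \eqref{eq:chaos} equals
$\sum_{j,l}\langle g_j,g_l\rangle^{\nu-1}\langle c_j,c_l\rangle
\langle b_ju,b_lu\rangle$, where all terms are nonnegative. Keeping only
$j=l=1$, we obtain
\begin{equation}\label{eq:lower}
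 \|y\|^2\ge\|Gu\|_2^2
 +\|c_1\|_2^2\,\|b_1u\|_2^2\sum_{\nu\ge1}\sigma^{2\nu}r_k^{\nu-1}.
\end{equation}
Here $c_1\ne0$, and $b_1u\ne0$ if $u\ne0$. The series diverges if
$\sigma^2r_k\ge1$. Otherwise its sum is $1/\delta_k$.
\end{proof}

Since $\cG$ is order preserving and $\cG(I)\le r_kI$, formula \eqref{eq:chaos}
also yields
\begin{equation}\label{eq:chaosbound}
 \|\LL^{(\nu)}\|^2\le r_k^{\nu-1}\|c\|_2^2\,\|b\|_\infty^2\lesssim r_k^{\nu-1},
 \qquad\nu\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All arguments remain valid along subsequences of $k$.

\emph{The map $\cK$.} For fixed $j,l$ the integrand in \eqref{eq:K} is
$O((1+|\omega|)^{-2})$ uniformly in $k$, by \eqref{eq:pder}. Hence
$d_{jl}\to d^\infty_{jl}$. By \eqref{eq:gram}, $d_{jl}$ is nonnegative and
increasing in both indices, with $d_{11}=0$. In the limit, \eqref{eq:p00} gives
$|p_{00}(z)|^2=|z|^{-1}+O(|z|^{-3/2})$. Therefore
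\[
 d^\infty_{jj}=\frac1{2\pi}\int_\R\Big(\frac1{|i\omega+\pi^2|}
 -\frac1{|i\omega+\pi^2j^2|}\Big)d\omega+O(1)=\frac2\pi\log j+O(1).
\]
By \eqref{eq:gram} again, $d_{jj}$ is a concave function of $\mu_j$. So
$d_{22}\ge\frac{\mu_2-\mu_1}{\mu_j-\mu_1}\,d_{jj}$ for $j\ge2$, and a large $j$
shows that $d^\infty_{22}>0$.

The matrix $K_{jl}=(\delta_k+d_{jl})^{-1}
=\sum_{\nu\ge1}\sigma_k^{2\nu}\langle g_j,g_l\rangle^{\nu-1}$ is nonnegative
definite by Schur's product theorem. We extend it by zeros. For a nonnegative
definite kernel, entrywise multiplication by its restriction to a rectangle
$I_1\times I_2$ has norm at most
$(\sup_{j\in I_1}K_{jj}\,\sup_{l\in I_2}K_{ll})^{1/2}$, see
\cite[Chapter 8]{Pa}. Thus $\|\cK\|=1/\delta_k$, and if $\cK_{<j}$ keeps only
the entries with both indices less than $j\le k$, then
\begin{equation}\label{eq:tail}
 \|\cK-\cK_{<j}\|\le2\big(\delta_k(\delta_k+d_{jj})\big)^{-1/2}.
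\end{equation}
The kernel of $\cK^\infty_\delta$ is an entrywise limit of such kernels, so the
same estimates hold for it.

(i) The entries of $K$ converge and $d^\infty_{jj}\to\infty$. By \eqref{eq:tail}
it follows that $\|\cK-\cK^\infty_\delta\|\to0$. Lemma \ref{lem:est} and
dominated convergence show that
\begin{equation}\label{eq:data}
 \|G-G^\infty\|_\infty+\|b-b^\infty\|_\infty+\|c-c^\infty\|_2
 +\big\|\,|b-b^\infty|\,|g|+|b^\infty|\,|g-g^\infty|\,\big\|_2\to0 .
\end{equation}
In the last term the majorant is a multiple of $(1+|\omega|)^{-3/4}$, which is
square integrable. Comparing the three terms of \eqref{eq:Phi} one by one, we
see that $\Phi^\infty_\delta(M)$ is bounded and that \eqref{eq:formconv} holds.
Now apply Theorem \ref{thm:conv}.

(ii) Replace $B$ by $\delta_kB$. This multiplies $\LL_k$, $G$, $b$ and $\chi$ by
$\delta_k$, so the boundedness assumptions of Theorem \ref{thm:conv} hold. By
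\eqref{eq:tail} with $j=2$, the map $\delta_k\cK$ tends in norm to
$M\mapsto M_{11}e_1e_1^T$. The last term of \eqref{eq:Phi} is now
$O(\delta_k|M|)\|u\|_2^2$. With \eqref{eq:data} we obtain \eqref{eq:formconv}
for
\[
 \Phi^\infty(M)[v,u]=\|c^\infty v\|_2^2
 +2M_{11}v_1\langle g_1^\infty,b_1^\infty u\rangle .
\]
Let $f_0=\sup_{\|u\|_2=1}\langle g_1^\infty,b_1^\infty u\rangle$, and let
$H^\infty$ be the operator of the form $\|c^\infty v\|_2^2$. After maximising
over $u$, inequality \eqref{eq:lmi} reads
\[
 M\ge H^\infty+\gamma^{-2}f_0^2M_{11}^2\,e_1e_1^T .
\]
Its $(1,1)$ entry is a quadratic inequality for $M_{11}$, which forces
$\gamma\ge2f_0\|c_1^\infty\|_2=\kappa$. Conversely,
$M=H^\infty+H^\infty_{11}e_1e_1^T$ is a solution for $\gamma\ge\kappa$. So
$\delta_k\|\LL_k\|\to\kappa$.

Clearly $c_1^\infty\ne0$. Suppose that $f_0=0$, and let $b^\infty_{11}$ be the
first entry of $b_1^\infty$. Then the meromorphic function
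$b^\infty_{11}(-s)g_1^\infty(s)$, which is square integrable on $i\R$, is
orthogonal to the Hardy space of the right half-plane. It is therefore
holomorphic in the left half-plane. But $g_1^\infty$ has a pole at
$s=-\pi^2-\lambda^2$, where $\lambda\in(0,\pi)$ solves
$\lambda\cot\lambda=\beta$, and $b_{11}^\infty(-s)>0$ there by \eqref{eq:plim}.
This contradiction shows that $\kappa>0$.

(iii) \emph{Upper bound.} The row vector $G$ has a nonnegative impulse response.
Hence $\gamma_0=\|G\|_\infty$ equals $|G(0)|$, which tends to
$|G^\infty(0)|>0$. Moreover, $D(\omega)=\gamma_0^2-|G(i\omega)|^2$ is the
integral of $1-\cos\omega t$ against a nonnegative function of $t$. As for
characteristic functions, this implies $D(l\omega)\le l^2D(\omega)$ for
$l\in\mathbb N$. By Lemma \ref{lem:est} there is $\Omega$ such that
$D(\omega)\ge\gamma_0^2/2$ for $|\omega|\ge\Omega$ and all large $k$. Choosing
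$l=\lceil\Omega/|\omega|\rceil$, we get
$\omega^2/(1+\omega^2)\lesssim D(\omega)$.

For deterministic $u$ let $\dot f+f=u$, $f(0)=0$. Then
$|f(t)|\le\sqrt t\,\|\dot f\|_2$, and so
\[
 \|e^{-t}u\|_2^2\lesssim\|\dot f\|_2^2
 =\frac1{2\pi}\int_\R\frac{\omega^2|u(i\omega)|^2}{1+\omega^2}\,d\omega
 \lesssim\gamma_0^2\|u\|_2^2-\|Gu\|_2^2 .
\]
Inserting the weights $e^{t}$ and $e^{-t}$ in the time domain and using Lemma
\ref{lem:est} on $\Re s=-1$, we also have
\[
 |\langle cv,Gu\rangle|\le\|c(\cdot-1)v\|_2\;\gamma_0\|e^{-t}u\|_2
 \lesssim|v|\,\|e^{-t}u\|_2 .
\]
The two estimates give a constant $\lambda_0$, independent of large $k$, with
\[
 \|cv+Gu\|_2^2\le\lambda_0|v|^2+\gamma_0^2\|u\|_2^2 .
\]
Take $M=\lambda I$ with $\lambda=\lambda_0+1$. Then
$|\cK(M)|\le\lambda/\delta_k$, and the middle term of \eqref{eq:Phi} is at most
$|v|^2+(\chi\lambda/\delta_k)^2\|u\|_2^2$. Lemma \ref{lem:brl}(i) yields
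\[
 \|\LL_k\|^2\le\gamma_0^2+\frac{\lambda\|b\|_\infty^2}{\delta_k}
 +\frac{\lambda^2\chi^2}{\delta_k^2}\le\Big(\gamma_0+\frac{C_2}{\delta_k}\Big)^2 .
\]

\emph{Lower bound.} In \eqref{eq:lower} take
$u=\sqrt{2\varepsilon}\,e^{-\varepsilon t}u_0$ with $u_0=G(0)^T/\gamma_0\ge0$,
and let $\varepsilon\to0$. This gives
\[
 \|\LL_k\|^2\ge\gamma_0^2+\|c_1\|_2^2\,\big(b_1(0)u_0\big)^2/\delta_k .
\]
The coefficient of $1/\delta_k$ has a positive limit, since all entries of
$b_1^\infty(0)$ are positive. This proves the lower bound for
$\delta_k\ge\delta_0$, for any fixed $\delta_0>0$. Next, (ii) implies that for
every $\varepsilon>0$ there are $k_0$ and $\delta_0$ with
\begin{equation}\label{eq:unif}
 \big|\,\delta_k\|\LL_k\|-\kappa\,\big|\le\varepsilon
 \qquad\text{whenever }k\ge k_0\text{ and }0<\delta_k\le\delta_0 ,
\end{equation}
since otherwise we could select a subsequence violating (ii). With
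$\varepsilon=\kappa/2$, and $\delta_0$ so small that
$\delta_0\gamma_0\le\kappa/4$, this covers the remaining range.

(iv) Fix $k$. By \eqref{eq:chaosbound}, the series
$\LL(\sigma)=\sum_\nu\sigma^\nu\LL^{(\nu)}$ is holomorphic in the disc
$|\sigma|^2<1/r_k$, with values in the operators on complex $L^2_w$. Let
$U_\vartheta$ multiply the chaos of order $\nu$ by $e^{i\nu\vartheta}$. It is
unitary, and
$U_\vartheta\LL(\sigma)U_\vartheta^{-1}=\LL(e^{i\vartheta}\sigma)$. So
$\|\LL(\sigma)\|$ depends only on $|\sigma|$. By Hadamard's three circles
theorem, $\log\|\LL(\sigma)\|$ is convex in $\log|\sigma|$. Since
$r_k\to\infty$, we have for $\delta',\delta''>0$ and $0\le t\le1$
\[
 (r_k+\delta')^{1-t}(r_k+\delta'')^t=r_k+(1-t)\delta'+t\delta''+o(1).
\]
Part (i) now gives
$\Gamma((1-t)\delta'+t\delta'')\le\Gamma(\delta')^{1-t}\Gamma(\delta'')^t$. In
particular, $\Gamma$ is convex and continuous. By (i) and (iii),
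\[
 C_1/\delta\le\Gamma(\delta)-\|G^\infty\|_\infty\le C_2/\delta .
\]
A convex function that stays strictly above its finite limit at infinity is
strictly decreasing, and the two bounds determine its range. Finally,
$\delta\,\Gamma(\delta)\to\kappa$ follows from \eqref{eq:unif} by letting
$k\to\infty$ with $\delta_k=\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Consider a subsequence along which $\delta_k\to\delta\in[-\infty,\infty]$. By
Theorems \ref{thm:fixed} and \ref{thm:main}, the norms tend to $\infty$ if
$\delta\le0$, to $\Gamma(\delta)$ if $0<\delta<\infty$, and to
$\|G^\infty\|_\infty$ if $\delta=\infty$. Different $\delta\in(0,\infty]$ give
different limits. So the whole sequence has a finite limit exactly if
$\delta_k$ converges in $(0,\infty]$. It remains to insert the expansion of
$r_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
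(i) For deterministic $u$ the terms $\sigma_k^\nu\LL^{(\nu)}u$ are orthogonal.
Sum their squared norms, using \eqref{eq:chaosbound}.

(ii) We have $\sigma_k\to0$ and $\sigma_k^2r_k<1$. So \eqref{eq:chaosbound}
gives $\|\sigma_k^\nu\LL^{(\nu)}\|\lesssim\sigma_k\to0$ for every $\nu\ge1$,
while $\LL^{(0)}$ tends in norm to $u\mapsto G^\infty u$. If $u$ and $\tilde y$
each lie in a single chaos, then at most one term of the expansion contributes
to the scalar product of $\LL_ku$ and $\tilde y$. Such processes span dense
subspaces, and $\|\LL_k\|$ is bounded by Theorem \ref{thm:main}. This proves
weak convergence.

For deterministic $u\ge0$, $u\ne0$, we have $b_1^\infty(s)u(s)>0$ for $s>0$.
Hence \eqref{eq:lower} gives
\[
 \liminf_{k\to\infty}\|\LL_ku\|^2\ge\|G^\infty u\|_2^2
 +\|c_1^\infty\|_2^2\,\|b_1^\infty u\|_2^2/\delta>\|G^\infty u\|_2^2 .
\]
A subsequence converging in norm would have the limit $G^\infty u$, which is
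impossible.
\end{proof}

\begin{thebibliography}{99}

\bibitem{HP}
D.~Hinrichsen and A.~J. Pritchard, ``Stochastic $H^\infty$,'' \emph{SIAM J.
Control Optim.}, vol.~36, pp. 1504--1538, 1998.

\bibitem{DBH}
T.~Damm, P.~Benner, and J.~Hauth, ``Computing the stochastic $H^\infty$-norm,''
arXiv:1703.04440, 2017.

\bibitem{BD}
P.~Benner and T.~Damm, ``Lyapunov equations, energy functionals, and model order
reduction of bilinear and stochastic systems,'' \emph{SIAM J. Control Optim.},
vol.~49, pp. 686--711, 2011.

\bibitem{BDR}
P.~Benner, T.~Damm, and Y.~R. Rodriguez Cruz, ``Dual pairs of generalized
Lyapunov inequalities and balanced truncation of stochastic linear systems,''
\emph{IEEE Trans. Automat. Control}, vol.~62, pp. 782--791, 2017.

\bibitem{BC}
L.~Bertini and N.~Cancrini, ``The two-dimensional stochastic heat equation:
renormalizing a multiplicative noise,'' \emph{J. Phys. A}, vol.~31, pp.
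615--622, 1998.

\bibitem{AGHH}
S.~Albeverio, F.~Gesztesy, R.~H{\o}egh-Krohn, and H.~Holden, \emph{Solvable
Models in Quantum Mechanics}. Springer, 1988.

\bibitem{CSZ17}
F.~Caravenna, R.~Sun, and N.~Zygouras, ``Universality in marginally relevant
disordered systems,'' \emph{Ann. Appl. Probab.}, vol.~27, pp. 3050--3112, 2017.

\bibitem{CSZ19}
F.~Caravenna, R.~Sun, and N.~Zygouras, ``The Dickman subordinator, renewal
theorems, and disordered systems,'' \emph{Electron. J. Probab.}, vol.~24, 2019.

\bibitem{CSZ23}
F.~Caravenna, R.~Sun, and N.~Zygouras, ``The critical 2d Stochastic Heat Flow,''
\emph{Invent. Math.}, vol. 233, pp. 325--460, 2023.

\bibitem{WY}
R.~Wei and J.~Yu, ``The critical disordered pinning measure,'' preprint, 2024.

\bibitem{SZMT}
M.~Shen, W.~Zhang, Q.~Meng, and M.~Tang, ``A Riccati approach to mixed
$H_2/H_\infty$ closed-loop games for infinite-dimensional stochastic systems,''
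arXiv:2610.00756, 2026.

\bibitem{GH}
M.~Gerencs\'er and M.~Hairer, ``Boundary renormalisation of SPDEs,''
arXiv:2110.03656, 2021.

\bibitem{Damm}
T.~Damm, \emph{Rational Matrix Equations in Stochastic Control}, Lecture Notes
in Control and Information Sciences, no. 297. Springer, 2004.

\bibitem{FB}
M.~Filo and B.~Bamieh, ``An input-output approach to structured stochastic
uncertainty in continuous time,'' arXiv:1806.09091, 2018.

\bibitem{Nu}
D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer,
2006.

\bibitem{Pa}
V.~Paulsen, \emph{Completely Bounded Maps and Operator Algebras}. Cambridge
University Press, 2002.

\end{thebibliography}

\end{document}
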